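# Performance-Critical High-order Barrier Functions with Singularities on the Safety Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops barrier functions for constraints of least relative degree $r\ge2$ that lose control authority on the safety boundary. The performance-critical controller of Tan, Shaw Cortez and Dimarogonas enforces a constraint while leaving a nominal law untouched in a prescribed region, but it requires all singular points to stay away from the boundary. For smooth systems with unconstrained inputs, we replace this requirement by a reachability condition on the orbits of the input vector fields and a boundedness condition on the singular set along those orbits. The controller is a locally Lipschitz quadratic program with one auxiliary angle, without which a strict barrier function with compact safe set may not exist. Sharpness and forward completeness are studied in two settings. For compact regular boundaries whose orbits are level sets of first integrals, the condition is sharp up to a borderline case. For integrator chains of order $r\ge3$ confined to a bounded region and driven through an actuator map of polynomial growth, we give a necessary and sufficient condition for keeping every interior state safe for all time, while using a bounded nominal law away from the boundary at all speeds. A rigid body flying at constant speed in wind serves as an application.

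## I. Introduction

A safety controller should enforce a constraint $b(x)\ge0$ while interfering as little as possible with the controller that carries out the task. Control barrier functions do this by imposing one affine inequality on the input [2]. When the input first appears in the $r$th derivative of $b$, high-order constructions are used [3], [4]. Their inequality may become infeasible at *singular points*, where the coefficient of the input vanishes.

Tan, Shaw Cortez and Dimarogonas [1] treat singular points by truncating $b$ at a level $\xi>0$. Their Theorem 2 yields a locally Lipschitz safe controller that equals the nominal one on the *performance-critical region* $\{b\ge\xi\}$, provided that every singular point lies in that region. Invariance holds on the maximal interval of existence, which may be finite.

Several later methods also address singular points. Rectified barrier functions [5] allow them where the drift already satisfies a barrier inequality. For $r=2$ this inequality is $L_fb\ge-\alpha(b)$, which fails at a singular boundary point with outward velocity. Backstepping and its extensions [6]–[10] start from a smooth safe virtual controller and use a cascade, linearizable or mechanical structure. For particular vehicles, evasive maneuvers [11] and hybrid switching [12] are available. Topological obstructions to barrier functions are studied in [13].

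We show that the drift need not be safe at a singular point. Under a boundedness condition, it is enough that the input vector fields can carry that point to one where the drift is safe. The paths need not depend continuously on the point. For smooth systems, unconstrained inputs and $r\ge2$, our contributions are the following.

1. We obtain the Lipschitz, safety and performance-critical guarantees of [1, Theorem 2], with a different barrier function, under a strictly weaker hypothesis on the singular set (Theorem 1 and Corollary 1). Bounded disturbances may enter one derivative earlier than the input. With a suitable compact operating envelope, solutions are complete and the safe set is asymptotically stable.

2. For a compact regular boundary, positivity of a single number $\Delta$ gives a controller for every margin $\xi$, with inputs of the optimal order $1/\xi$. If $\Delta<0$ and the orbits are level sets of first integrals, no controller works for small margins (Theorem 2).

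3. For integrator chains with polynomially growing actuator maps and bounded nominal laws, an unboundedness condition on the actuator map makes all of $\{b>0\}$ invariant with complete solutions, without shrinking the performance-critical region. The condition is also necessary when $r\ge3$, the region is bounded and the map depends only on the actuator state (Theorem 3).

Several tools are borrowed. The truncation is from [1], and the treatment of disturbances follows [19]. Time dependence as a remedy for topological obstructions goes back to [14], [15], and our loops are modeled on Coron's return method [15]. Building a function that increases along a non-trapping flow is a classical device; see, e.g., [16]. Theorem 3 also uses backstepping [6], barrier Lyapunov functions [17] and the completeness certificate $\dot W\le\lambda W$ [18].

*Notation:* The state space $\mathcal X$ is $\mathbb R^n$ or a closed embedded submanifold of it. All data are $C^\infty$, except the nominal controller $u_{\rm nom}:\mathcal X\to\mathbb R^m$, which is locally Lipschitz. We write $\mathcal C_h=\{h\ge0\}$, $\mathcal C_{h,\delta}=\{h\ge\delta\}$, $\mathbb T=\mathbb R/\mathbb Z$ and $s^-=\max(0,-s)$. A nonnegative function is *proper* on a set if its sublevel sets in that set are compact. As in [1], forward invariance refers to the maximal interval of existence. A solution is *complete* if it exists for all $t\ge0$.

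## II. High-order barrier functions and input orbits

In this section, we recall the truncated construction and develop the tool that handles singular points.

### A. Truncated barrier functions

Consider the system

$$\dot x=f(x)+g(x)u+p(x)\omega,\qquad u\in\mathbb R^m,\quad\|\omega\|\le1,\tag{1}$$

where $\omega$ is a measurable disturbance. The undisturbed case is $p=0$. Denote the worst-case drift of a function $h$ by

$$\underline Lh=L_fh-\|L_ph\|.$$

If $dh=c_1dh_1+c_2dh_2$ at a point, with $c_1,c_2\ge0$, the triangle inequality gives

$$\underline Lh\ge c_1\underline Lh_1+c_2\underline Lh_2.\tag{2}$$

Throughout, $b$ has *least relative degree* $r\ge2$ on an open set $\mathcal D\supset\mathcal C_b$, in the sense that

$$L_gL_f^kb=0\quad(0\le k\le r-2),\qquad L_pL_f^kb=0\quad(0\le k\le r-3).$$

The singular set is $\mathcal E=\{x\in\mathcal D:L_gL_f^{r-1}b(x)=0\}$.

Fix $\xi>0$ and a function $\chi$ with $\chi(0)=0$, $\chi'>0$ on $(-\infty,1)$ and $\chi=1$ on $[1,\infty)$. Let $\alpha,\alpha_1,\alpha_2,\dots$ be extended class $\mathcal K$ functions, that is, strictly increasing functions on $\mathbb R$ vanishing at zero. Define

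$$\psi_0=\chi(b/\xi),\qquad\psi_k=L_f\psi_{k-1}+\alpha_k(\psi_{k-1}),\quad1\le k\le r-2.\tag{3}$$

Each $\psi_k$ is a function of $b,L_fb,\dots,L_f^kb$, and equals a positive constant on $\mathcal C_{b,\xi}$. In particular $L_g\psi_k=0$, and along (1),

$$\dot\psi_{k-1}=-\alpha_k(\psi_{k-1})+\psi_k,\qquad1\le k\le r-2.\tag{4}$$

For $p=0$, the method of [1] continues the recursion until the input appears. Its hypothesis is

$$\mathcal E\subseteq\mathcal C_{b,\xi}.\tag{5}$$

**Example 1.** (a) Suppose that $\{b=0\}$ is nonempty and compact. It is invariant under the columns of $g$, so a minimizer of $L_f^{r-1}b$ on it is singular. Hence (5) fails for every $\xi$. If $r=2$ and $L_fb<0$ somewhere on the boundary, the minimizer also violates the inequality of [5].

(b) The system $\dot y=\tanh z-2$, $\dot z=u$, with $b=y$, satisfies (5). Since $\dot y<-1$, every solution that stays in $\mathcal C_b$ escapes in finite time. Completeness therefore needs a separate argument.

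We add a controller state $\theta\in\mathbb T$ with $\dot\theta=w$. For a function $h(x,\theta)$, the controller is

$$\begin{aligned}(u,w)=\arg\min\ &\|u-u_{\rm nom}\|^2+w^2\\ \text{s.t. }\ &\underline Lh+L_gh\,u+\partial_\theta h\,w+\alpha(h)\ge0.\end{aligned}\tag{6}$$

Put $a=(L_gh,\partial_\theta h)$ and $e=\underline Lh+L_gh\,u_{\rm nom}+\alpha(h)$. The solution of (6) is $(u_{\rm nom},0)$ on $\{e>0\}$. On $\{a\ne0\}$ it is

$$(u,w)=(u_{\rm nom},0)+e^-\,a^\top/\|a\|^2.\tag{7}$$

It is therefore locally Lipschitz on the open set $\mathcal U=\{e>0\}\cup\{a\ne0\}$, and closed-loop solutions in $\mathcal U$ satisfy $\dot h\ge-\alpha(h)$ almost everywhere. A point belongs to $\mathcal U$ whenever it satisfies the strict barrier condition

$$(L_gh,\partial_\theta h)=0\ \Longrightarrow\ \underline Lh+\alpha(h)>0.\tag{8}$$

### B. Input orbits

**Definition 1 (Input orbit).** An *input path* is a finite concatenation of integral curves in $\mathcal D$ of $\pm g_1,\dots,\pm g_m$, where the $g_i$ are the columns of $g$. The *orbit* $\mathcal O(x)$ is the set of endpoints of input paths starting at $x$.

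A function annihilated by $L_g$, called a *first integral*, is constant on orbits. After reparametrization, an input path solves $\dot x=g(x)v(t)$ on $[0,1]$, with $v$ smooth and compactly supported in $(0,1)$.

The next lemma starts from a function $\ell$ that has critical points along the input directions. It produces a function of $(x,\theta)$ whose critical points lie in a prescribed open set.

**Lemma 1.** *Let $\mathcal M\subset\mathcal D$ be a closed union of orbits, let $\mathcal G\subset\mathcal D$ be open, and let $\ell:\mathcal D\to\mathbb R$. Put $\mathcal L=\mathcal M\cap\mathcal C_\ell$ and $\mathcal S=\{x\in\mathcal L:L_g\ell(x)=0\}$. Assume that*

*(A1) some first integral $\pi:\mathcal D\to[0,\infty)$ is proper on $\mathcal S$;*

*(A2) every $x\in\mathcal S\setminus\mathcal G$ is joined to $\mathcal G$ by an input path inside $\{\ell>1\}$.*

*Then there exist a smooth function $\varphi$ on $\mathcal D\times\mathbb T$, a smooth vector field $X=\partial_\theta+g(x)v(x,\theta)$, and a set $K\subset\mathcal G$, closed in $\mathcal D$ and on which $\pi$ is proper, such that*

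$$X\varphi>0\ \text{ on }(\mathcal L\setminus\operatorname{Int}K)\times\mathbb T,\qquad X\ell\ge0\ \text{ on }\{\ell\le1\}\times\mathbb T.\tag{9}$$

*If $\mathcal S=\emptyset$, then (9) also holds with $K=\emptyset$, $\varphi=\ell$ and $X=g(L_g\ell)^\top$.*

*Proof.* The last assertion is immediate. We prove the first in three steps.

1) *A locally finite family of paths.* For $x\in\mathcal S\setminus\mathcal G$, let $v_x$ generate the path in (A2). Choose a cutoff $\tau_x$, equal to one on the path and compactly supported in $\{\ell>1,\ |\pi-\pi(x)|<1\}$. For $x\in\mathcal S\cap\mathcal G$, take $v_x=0$ and $\tau_x=0$. The time-one map $T_x$ of the field $\tau_xg\,v_x(t)$ is a diffeomorphism of $\mathcal D$, and $T_x(x)\in\mathcal G$.

Choose $\sigma_x\ge0$, positive at $T_x(x)$ and compactly supported in $\mathcal G\cap\{|\pi-\pi(x)|<1\}$. Then $\{\sigma_x\circ T_x>0\}$ is a neighborhood of $x$. By (A1), each set $\mathcal S\cap\{i\le\pi\le i+1\}$, $i=0,1,\dots$, is covered by the neighborhoods of finitely many of its points. Index all selected points by $j$.

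Each sublevel set of $\pi$ meets only finitely many supports of the $\tau_j$ and $\sigma_j$. Hence $\sigma=\sum_j\sigma_j$ is smooth, and $K=\bigcup_j\operatorname{supp}\sigma_j$ is a closed subset of $\mathcal D$, contained in $\mathcal G$, on which $\pi$ is proper. Moreover,

$$\text{for every }y\in\mathcal S\text{ there is a }j\text{ with }\sigma(T_j(y))>0.\tag{10}$$

2) *The vector field.* Take disjoint closed intervals $I_j\subset(0,\frac12)$ of positive length. During the first half of $I_j$, let $v$ run the control $\tau_jv_j$, rescaled in time. During the second half, let it run the same control backward with the opposite sign. The flow over the first half of $I_j$ is then $T_j$, and the flow over all of $I_j$ is the identity.

Choose a function $\rho>0$ that makes $Z=\rho\,g(L_g\ell)^\top$ a complete vector field on $\mathcal D$, and let $\Psi$ be its time-one map. Let $\beta\ge0$ be a function on $\mathbb T$ with support in $(\frac12,1)$ and integral one. Put $v=\beta(\theta)\rho\,(L_g\ell)^\top$ for $\theta\in(\frac12,1)$, and $v=0$ at all remaining phases.

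The function $v$ is smooth by local finiteness. Since $X\pi=0$, only finitely many loops act on any trajectory, so $X$ has a global flow $\Gamma_t$. The loops vanish on $\{\ell\le1\}$, and $Z\ell=\rho\|L_g\ell\|^2$. This proves the second inequality in (9). It follows that $\mathcal L\times\mathbb T$ is forward invariant under $\Gamma_t$.

3) *The function.* Write $\bar x=(x,\theta)$ and $\mu(\bar x)=\beta(\theta)\ell(x)$, and set

$$\varphi(\bar x)=\int_0^1\!\!\int_0^1\mu(\Gamma_{s+t}\bar x)\,ds\,dt+\int_0^1(1-t)\,\sigma(\Gamma_t\bar x)\,dt.$$

Differentiation along the flow and integration by parts give

$$X\varphi(\bar x)=\int_0^1\big[\mu(\Gamma_{t+1}\bar x)-\mu(\Gamma_t\bar x)\big]dt+\int_0^1\sigma(\Gamma_t\bar x)\,dt-\sigma(x).\tag{11}$$

Write $\Gamma_t\bar x=(y,\vartheta)$. If $\beta(\vartheta)=0$, the first integrand vanishes. If $\beta(\vartheta)>0$, then $\Gamma_{t+1}\bar x=(\Psi(y),\vartheta)$, because the loops cancel and $Z$ acts for total time one. The integrand then equals $\beta(\vartheta)[\ell(\Psi(y))-\ell(y)]$. This is nonnegative, and vanishes only if $L_g\ell(y)=0$.

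Let $x\in\mathcal L\setminus\operatorname{Int}K$, so that $\sigma(x)=0$. Both integrals in (11) are nonnegative. Suppose that the first is zero, and choose $t\in[0,1]$ with $\beta(\vartheta)>0$. Then $y\in\mathcal S$ and $Z(y)=0$. The trajectory of $\bar x$ is therefore $1$-periodic and passes through $(y,0)$. At the midpoint of $I_j$ it visits $T_j(y)$. By (10), the second integral is positive. ∎

## III. Singularity-tolerant, performance-critical barrier functions

### A. Barrier function design

We stop the recursion (3) at $q=\psi_{r-2}$. Let

$$\mathcal A=\{x\in\mathcal D:\psi_k(x)\ge0,\ 0\le k\le r-3\},$$

so that $\mathcal A=\mathcal D$ if $r=2$. Fix $\eta>0$ smaller than the constant value of $q$ on $\mathcal C_{b,\xi}$.

The designer also chooses a function $\ell:\mathcal D\to\mathbb R$. The controller will enforce $\ell\ge0$, so $\ell$ can describe an operating envelope such as a speed limit. If $\ell>1$ everywhere, no envelope is imposed. Set

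$$\begin{aligned}\mathcal M&=\{x\in\mathcal A:0\le q\le\eta\},\\ \mathcal G&=\{\underline Lq>0\}\cap\big(\{\ell>1\}\cup\{\underline L\ell>0\}\big).\end{aligned}\tag{12}$$

The set $\mathcal M$ is a closed union of orbits contained in $\{0\le b<\xi\}$.

**Assumption 1.** Conditions (A1) and (A2) hold for (12), and

(A3) $\underline L\ell>0$ at every point of $\mathcal A\cap\mathcal C_q$ where $0\le\ell\le1$ and $L_g\ell=0$.

For a function $\Phi:\mathcal D\times\mathbb T\to(0,\eta/2)$, define

$$H=q-\Phi,\qquad h=\chi(2H/\eta)+\chi(\ell)-1,\qquad\mathcal C=(\mathcal A\times\mathbb T)\cap\mathcal C_h.\tag{13}$$

Since $\chi\le1$, the inequality $h\ge0$ implies $H\ge0$ and $\ell\ge0$, and hence $q>0$. Thus $\mathcal C\subset(\mathcal C_b\cap\mathcal C_\ell)\times\mathbb T$, and $\mathcal C$ is closed in $\mathcal X\times\mathbb T$.

**Proposition 1.** *Under Assumption 1, there is a smooth $\Phi$ for which $h$ satisfies (8) on $\mathcal C$. If $\mathcal S=\emptyset$, it can be chosen independent of $\theta$.*

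*Proof.* Take $\varphi,X,K$ from Lemma 1, using its last assertion if $\mathcal S=\emptyset$. Put

$$A=1+|L_f\varphi|+\|L_p\varphi\|+|L_f\pi|+\|L_p\pi\|.$$

Let $m_0(c)$ be the smaller of $\eta/2$ and the infimum of $\underline Lq/A$ over $(K\cap\{\pi\le c\})\times\mathbb T$. This set is compact and $K\subset\mathcal G$, so $m_0$ is positive and nonincreasing. Choose a smooth, positive, nonincreasing $m_1\le m_0/3$, and let

$$\varepsilon(c)=\int_c^\infty\exp(-s)\,m_1(s)\,ds.$$

Then $\varepsilon>0$ and $\varepsilon+|\varepsilon'|<m_0$ on $[0,\infty)$. Define

$$\Phi=\varepsilon(\pi)\,\kappa(\varphi),\qquad\kappa(s)=\frac1{1+\exp(s)}.$$

Clearly $0<\Phi<\eta/2$. On $K\times\mathbb T$ we have $|L_f\Phi|+\|L_p\Phi\|\le(\varepsilon+|\varepsilon'|)A<\underline Lq$. Since $Xq=X\pi=0$, we also have $XH=-\varepsilon(\pi)\kappa'(\varphi)X\varphi$. Consequently,

$$\underline LH>0\ \text{ on }(\mathcal L\cap K)\times\mathbb T,\qquad XH>0\ \text{ on }(\mathcal L\setminus K)\times\mathbb T.\tag{14}$$

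Consider a point of $\mathcal C$ with $(L_gh,\partial_\theta h)=0$. There $dh=c_1dH+c_2d\ell$, with $c_1=\frac2\eta\chi'(2H/\eta)\ge0$ and $c_2=\chi'(\ell)\ge0$. Since $\alpha(h)\ge0$, the following three cases prove (8).

1. If $c_1=c_2=0$, then $h=1$ and $\underline Lh+\alpha(h)=\alpha(1)>0$.

2. If $c_1=0<c_2$, then $0\le\ell<1$ and $L_g\ell=0$. Condition (A3) gives $\underline Lh>0$.

3. If $c_1>0$, then $0<q<\eta$, so $x\in\mathcal L$. The field $X$ is a combination of $\partial_\theta$ and the $g_i$, whence $0=Xh=c_1XH+c_2X\ell$. By (9), $c_2X\ell\ge0$, so $XH\le0$. Now (14) gives $x\in K$ and $\underline LH>0$. If $c_2>0$, then $\ell<1$, and $x\in\mathcal G$ gives $\underline L\ell>0$. Thus $\underline Lh>0$ by (2). ∎

**Proposition 2.** *Suppose that $h$ in (13) satisfies (8) on $\mathcal C$. Then the controller (6) is locally Lipschitz near $\mathcal C$ and renders $\mathcal C$ forward invariant for every disturbance. If $\mathcal C$ is compact, then solutions in $\mathcal C$ are complete, their inputs are bounded, and $\mathcal C$ is asymptotically stable.*

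*Proof.* We have $\mathcal C\subset\mathcal U$, which gives the Lipschitz property. An absolutely continuous function $y$ with $\dot y\ge-\alpha(y)$ cannot pass from nonnegative to negative values, since it increases whenever it is negative. Hence a solution starting in $\mathcal C$ keeps $h\ge0$, and so $q>0$, while it is in $\mathcal U$. Applying the same observation to (4) gives $\psi_{r-3}\ge0,\dots,\psi_0\ge0$ in turn. The solution therefore stays in the closed set $\mathcal C\subset\mathcal U$ throughout its maximal interval.

Let $\mathcal C$ be compact. Completeness and boundedness of the inputs follow at once. For stability we use the cascade argument of [1, Proposition 3]. The continuous function

$$N=\max(h^-,\psi_0^-,\dots,\psi_{r-3}^-)$$

vanishes exactly on $\mathcal C$. Along a solution in $\mathcal U$, the function $h^-$ is nonincreasing, and it tends to zero if the solution stays in $\mathcal U$ forever. Since $\chi(2H/\eta)\ge h$, we have $q^-\le-\frac\eta2\chi^{-1}(-h^-)$ when $h^-$ is small. By (4), whenever $\psi_{k-1}<0$,

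$$\tfrac{d}{dt}\psi_{k-1}^-\le\alpha_k(-\psi_{k-1}^-)+\psi_k^-.$$

Backward induction on $k$ shows that $N$ stays as small as desired if it starts sufficiently small, and that it then tends to zero along solutions remaining in $\mathcal U$ forever.

On the boundary of any compact neighborhood of $\mathcal C$ in $\mathcal U$, the function $N$ has a positive lower bound. Solutions starting close enough to $\mathcal C$ therefore remain in that neighborhood and converge to $\mathcal C$. ∎

### B. Performance-critical control

**Theorem 1.** *Let Assumption 1 hold, let $h$ be given by Proposition 1, and put $\mathcal P=\mathcal C_{b,\xi}\cap\mathcal C_{\ell,1}$. For every locally Lipschitz nominal controller:*

1. *the program (6) is feasible, with a locally Lipschitz solution, on a neighborhood of $\mathcal C$;*
2. *$\mathcal C$ is forward invariant for every disturbance, and $\mathcal P\times\mathbb T\subset\mathcal C\subset(\mathcal C_b\cap\mathcal C_\ell)\times\mathbb T$;*
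3. *$(u,w)=(u_{\rm nom},0)$ on $\mathcal P\times\mathbb T$;*
4. *if $\mathcal A\cap\mathcal C_q\cap\mathcal C_\ell$ is compact, then solutions in $\mathcal C$ are complete, their inputs are bounded, and $\mathcal C$ is asymptotically stable.*

*If $\mathcal S=\emptyset$, the controller is a static feedback.*

*Proof.* On $\mathcal P\times\mathbb T$ all $\psi_k$ are positive, $H>\eta/2$ and $\ell\ge1$. Hence $h=1$ and $dh=0$ there, and the constraint in (6) reads $\alpha(1)\ge0$. This proves 3) and the first inclusion in 2). The rest follows from Propositions 1 and 2. ∎

Without an envelope, the hypothesis can be expressed through $b$ alone.

**Corollary 1.** *Let $\mathcal E_\xi=\mathcal E\cap\{0\le b<\xi\}$. Suppose that, for some first integral $\pi\ge0$, all sets $\mathcal E_\xi\cap\{\pi\le c\}$ are bounded. Suppose also that every $x\in\mathcal E_\xi$ satisfies*

$$\sup_{\mathcal O(x)}\underline Lb>0\quad\text{if }r=2,\qquad\sup_{\mathcal O(x)}\underline L(L_f^{r-2}b)=+\infty\quad\text{if }r\ge3.\tag{15}$$

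*Then conclusions 1)–3) of Theorem 1 hold with $\mathcal P=\mathcal C_{b,\xi}$.*

*Proof.* Take $\ell=1+\exp(L_f^{r-1}b)$. Then (A3) is void, and $\mathcal S=\mathcal E\cap\mathcal M$ is a closed subset of $\mathcal X$ contained in $\mathcal E_\xi$. This gives (A1). Induction in (3) shows that

$$\underline Lq=\xi^{-1}\chi'(b/\xi)\,\underline L(L_f^{r-2}b)+Q(b,\dots,L_f^{r-2}b)$$

for a smooth function $Q$, with $Q=0$ if $r=2$. On an orbit in $\mathcal M$, the term $Q$ is constant and $\chi'(b/\xi)$ is a positive constant. Thus (15) implies (A2). ∎

**Remark 1.** Under (5), $\mathcal E_\xi$ is empty, so Corollary 1 applies with $\pi=0$ and gives a static controller. The new hypothesis is strictly weaker for every $r\ge2$. Indeed, consider

$$y^{(r-1)}=z^3-3z,\qquad\dot z=u,\qquad b=y.$$

The singular set $\{z=\pm1\}$ meets every level of $b$, while the corollary applies with $\pi=\sum_{k=0}^{r-2}(y^{(k)})^2$.

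The auxiliary angle cannot be removed from Proposition 1 in general.

**Example 2.** Let $s$ be an angle, and consider $\dot s=0$, $\dot y=F(s,z)$, $\dot z=u$, where

$$F(s,z)=-\big[(z-2)^2-1-2\cos s\big]\big[(z+2)^2-1+2\cos s\big].$$

Take $b=1-y^2$, $\xi<1$ and $\ell=25-z^2$. For every $s$ we have $F(s,0)<0$, and $F(s,2)>0$ or $F(s,-2)>0$. Since $\mathcal S$ is a compact subset of $\{z=0,\ y\ne0\}$, Assumption 1 and all four conclusions of Theorem 1 hold.

However, no smooth $h(s,y,z)$ with nonempty compact $\mathcal C_h$ satisfies (8) on $\{h=0\}$. Such a function would satisfy $F\,\partial_yh>0$ wherever $h=\partial_zh=0$. The projection of the compact surface $\{h=0\}$ to the $s$-circle would be a submersion, hence a fiber bundle by Ehresmann's theorem. The surface would thus contain a smooth family of Jordan curves, one in each $(y,z)$-plane, as $s$ moves from $\cos s=1$ to $\cos s=-1$.

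Along each curve, the unit normal in the direction $(\partial_yh,\partial_zh)$ has degree $\pm1$. It equals $(1,0)$ only where $F>0$, and so never on $z=0$. Its local degree at $(1,0)$ over the part $z>0$ is therefore independent of $s$. When $\cos s=1$, $F>0$ forces $z>0$, so this degree is $\pm1$. When $\cos s=-1$, $F>0$ forces $z<0$, so it is zero. This is a contradiction.

## IV. Sharpness and forward completeness

We now examine the two conditions in (15), in settings where finite escape can also be excluded.

### A. Compact safety boundaries

By Example 1(a), condition (5) never holds in the following setting.

**Theorem 2.** *Let $r=2$. Assume that zero is a regular value of $b$, that $\{b=0\}\ne\emptyset$, and that $\{0\le b\le b_0\}$ is compact for some $b_0>0$. Put*

$$\Delta=\inf_{b(x)=0}\ \sup_{\mathcal O(x)}\underline Lb.$$

*There are constants $C,c>0$ such that the following hold for all sufficiently small $\xi>0$.*

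1. *If $\Delta>0$, conclusions 1)–3) of Theorem 1 hold for some $h$ with $\mathcal P=\mathcal C_{b,\xi}$, and on $\mathcal C$,*
$$\|(u-u_{\rm nom},w)\|\le C/\xi+\|u_{\rm nom}\|.$$
*If all nominal closed-loop solutions are complete, so are all solutions in $\mathcal C$.*

2. *Suppose that $\Delta<0$, and that the orbits in $\{b=0\}$ are the level sets there of a smooth map $\Pi:\mathcal D\to\mathbb R^k$ with $L_g\Pi=0$. Then there are an initial state with $b=\xi$ and a smooth disturbance feedback for which every locally integrable input leads out of $\mathcal C_b$.*

3. *Suppose that $L_fb<0$ somewhere on $\{b=0\}$. Then there is an initial state with $b=\xi$ from which every input that keeps the undisturbed system in $\mathcal C_b$ satisfies $\|u\|_\infty\ge c/\xi$.*

*Proof.* 1) The points whose orbits meet $\{\underline Lb>0\}$ form an open set containing $\{b=0\}$. By compactness, this set contains $\mathcal L_0=\{0\le b\le b_1\}$ for some $b_1\in(0,b_0]$. Apply Lemma 1 with $\mathcal M=\mathcal L_0$, $\mathcal G=\{\underline Lb>0\}$, $\ell\equiv2$ and $\pi\equiv0$. The resulting $\varphi,X,K$ do not depend on $\xi$, and $K$ is compact.

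For $\xi\le b_1$, use (13) with $\eta=\frac12$ and $\Phi=\kappa(\varphi)/4$. On $\mathcal L=\{0\le q\le\frac12\}\subset\mathcal L_0$, the factor $\chi'(b/\xi)$ lies between positive constants independent of $\xi$. Hence, with positive constants $C_i$ independent of $\xi$,

$$\underline LH\ge C_1/\xi-C_2\ \text{ on }(\mathcal L\cap K)\times\mathbb T,\qquad|\underline LH|\le C_3/\xi\ \text{ on }\mathcal L\times\mathbb T.$$

Moreover, $XH=-\kappa'(\varphi)X\varphi/4$ has a positive lower bound on the compact set $(\mathcal L_0\setminus\operatorname{Int}K)\times\mathbb T$. Thus (14) holds for small $\xi$, and the proofs of Proposition 1 and Theorem 1 apply from that point on.

Where the correction is nonzero on $\mathcal C$, we have $x\in\mathcal L$, and $dh$ is a positive multiple of $dH$. By (7), the norm of the correction is at most

$$\|u_{\rm nom}\|+\frac{(\underline LH)^-}{\|(L_gH,\partial_\theta H)\|}.$$

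The numerator vanishes on $K$ and is at most $C_3/\xi$ elsewhere. Off $K$, the denominator is at least $XH/\|(v,1)\|$, which has a positive lower bound independent of $\xi$. This proves the estimate.

A solution with finite escape time eventually leaves the compact set $\{0\le b\le\xi\}$ for good. It is then a nominal solution, which proves the completeness claim.

2) Choose $x_*$ with $b(x_*)=0$ and $\sup_{\mathcal O(x_*)}\underline Lb<0$. Append $b$ to $\Pi$, so that $\mathcal O(x_*)$ is a full level set of $\Pi$. By compactness, there are $\gamma>0$ and $\varrho\in(0,b_0)$ such that $\underline Lb\le-2\gamma$ on the compact set

$$\mathcal N=\{x\in\mathcal C_b:\|\Pi(x)-\Pi(x_*)\|\le\varrho\}.$$

Take $\omega=-(L_pb)^\top/(\|L_pb\|^2+\gamma^2)^{1/2}$, so that $L_pb\,\omega\le-\|L_pb\|+\gamma$. For every input, $\dot b\le-\gamma$ and $\|\dot\Pi\|\le M$ on $\mathcal N$, where $M>0$ is a constant.

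Since $db(x_*)\ne0$, for small $\xi$ there is $x_0$ with $b(x_0)=\xi$ and $\|\Pi(x_0)-\Pi(x_*)\|\le\varrho/2$. A solution from $x_0$ that stayed in $\mathcal C_b$ would exist and remain in $\mathcal N$ until time $\varrho/(2M)$. This is impossible when $\xi<\gamma\varrho/(2M)$.

3) For some $\gamma>0$ and all small $\xi$, there is $x_0$ with $b(x_0)=\xi$ and $L_fb(x_0)\le-\gamma$. Let $u$ be a bounded safe input. On $\{0\le b\le b_0\}$ we have $|\ddot b|\le M':=M(1+\|u\|_\infty)$, with $M$ independent of $u$ and $\xi$. Hence $\dot b\le-\gamma+M't\le0$ on $[0,\gamma/M']$, and the solution remains in that compact set during this interval. At its end, $0\le b\le\xi-\gamma^2/(2M')$. This gives the bound for small $\xi$. ∎

A controller for a small margin also serves every larger margin. Thus part 1) provides a performance-critical controller for every $\xi>0$.

### B. Arbitrary order at all speeds

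Theorem 1 obtains completeness from a compact envelope, which limits the performance-critical region. For the following class no envelope is needed. Consider the undisturbed system

$$\dot y_k=y_{k+1}\ \ (1\le k\le r-2),\qquad\dot y_{r-1}=F(y,z),\qquad\dot z=u,\tag{16}$$

where $y=(y_1,\dots,y_{r-1})$, $y_k\in\mathbb R^d$, $z\in\mathbb R^m$ and $b=b(y_1)$. No rank condition is placed on $\partial F/\partial z$, and $m<d$ is allowed.

**Theorem 3.** *Let $\xi>0$. Assume that, on $\mathcal C_{b,\xi}$, the nominal controller is bounded and $\|F(y,z)\|\le c_0(1+\|y\|+\|z\|^N)$ for a constant $c_0$ and an integer $N\ge1$. Suppose that*

$$\sup_z\ \nu^\top F(y,z)=+\infty\qquad\text{for all }y\text{ and all }\nu\in\mathbb R^d\setminus\{0\}.\tag{17}$$

*Then there is a controller of the form (6), locally Lipschitz on $\{b>0\}\times\mathbb T$, such that:*

1. *every solution starting with $b>0$ is complete and keeps $b>0$;*
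2. *$(u,w)=(u_{\rm nom},0)$ on all of $\mathcal C_{b,\xi}\times\mathbb T$.*

*Conversely, let $r\ge3$ and $F=F(z)$, with $\{y_1:b(y_1)\ge0\}$ bounded and $\mathcal C_{b,\xi}\ne\emptyset$. If (17) fails, then from some state in $\mathcal C_{b,\xi}$ no input produces a complete solution in $\mathcal C_b$.*

*Proof.* Put $V(z)=(1+\|z\|^2)^N-1$ and $W_0=1+\|y\|^2+V(z)$. On $\mathcal C_{b,\xi}$ we have $\|F\|^2\le3c_0^2W_0$ and $\|\nabla V\|\le NW_0$. Hence there is $\lambda\ge2$ with

$$L_fW_0+L_gW_0\,u_{\rm nom}<\lambda W_0\quad\text{on }\mathcal C_{b,\xi}.\tag{18}$$

We construct a proper function $W$ on $\{b>0\}\times\mathbb T$ that equals $W_0$ near $\mathcal C_{b,\xi}\times\mathbb T$.

1) *The integrator states.* Let $\mathcal Y_k=\{(y_1,\dots,y_k):b(y_1)>0\}$. We claim that for $1\le k\le r-1$ there is a smooth proper $B_k:\mathcal Y_k\to[1,\infty)$, equal to $1+\sum_{i\le k}\|y_i\|^2$ near $\{b\ge\xi\}$, such that

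$$\partial_{y_k}B_k=0\ \Longrightarrow\ D_k:=\sum_{i<k}\partial_{y_i}B_k\,y_{i+1}<\lambda B_k.\tag{19}$$

For $k=1$, add to $1+\|y_1\|^2$ a smooth nonnegative function of $b$ that vanishes for $b\ge\xi/2$ and tends to infinity as $b\downarrow0$. Since $D_1=0$, (19) holds.

Given $B_k$, consider the inequality $D_k+\partial_{y_k}B_k\,\gamma<\lambda B_k$ for $\gamma\in\mathbb R^d$. It is strict and affine in $\gamma$, and it is solvable at every point by (19). Near $\{b\ge\xi\}$ it is solved by $\gamma=0$, because $D_k=2\sum_{i<k}y_i^\top y_{i+1}<2B_k$ there. A partition of unity gives a smooth solution $\gamma_k$ that vanishes near $\{b\ge\xi\}$. Set

$$B_{k+1}=B_k+\|y_{k+1}-\gamma_k\|^2.$$

This function is proper. Its derivative in $y_{k+1}$ vanishes only at $y_{k+1}=\gamma_k$, where the added term and its differential vanish. Thus (19) holds for $k+1$.

Write $B=B_{r-1}$ and $\mathcal Y=\mathcal Y_{r-1}$. Call $z$ *admissible at* $y$ if $L_fB(y,z)<\lambda B(y)$. By (17) and (19), every $y\in\mathcal Y$ has an admissible value. By (18), $z=0$ is admissible wherever $b\ge\xi$.

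2) *A loop of actuator values.* Let $\mathcal R\subset\mathcal Y$ be the relatively closed set where zero is not admissible. It lies in $\{b<\xi\}$. Use the covering argument of Lemma 1, with $B$ in place of $\pi$. This gives points $z_j$ and cutoffs $\tau_j(y)$, with locally finite compact supports in $\mathcal Y$ that avoid $\{b\ge\xi\}$, such that each $y\in\mathcal R$ has an index $j$ for which $\tau_j(y)=1$ and $z_j$ is admissible.

Choose functions $\beta_j$ on $\mathbb T$, with disjoint supports in $(0,1)$, each attaining the value one. Put

$$\zeta(y,\theta)=\sum_j\tau_j(y)\beta_j(\theta)z_j,\qquad M(y,\theta)=\lambda B(y)-L_fB(y,\zeta(y,\theta)).$$

The set $\mathcal R'=\mathcal R\cup\bigcup_j\operatorname{supp}\tau_j$ is closed in $\mathcal Y$ and lies in $\{b<\xi\}$. Every $y\in\mathcal R'$ has a phase at which $M>0$: use the peak of a suitable $\beta_j$ if $y\in\mathcal R$, and $\theta=0$ otherwise. For $y\notin\mathcal R'$, we have $M>0$ at every phase.

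3) *The phase term.* The same covering argument gives functions $\sigma_i\ge0$, $i=1,2,\dots$, compactly supported in $\{M>0,\ b<\xi\}$, with locally finite supports in $\mathcal Y\times\mathbb T$, such that each $y\in\mathcal R'$ has some $\sigma_i(y,\cdot)\not\equiv0$. Let

$$K=\bigcup_i\operatorname{supp}\sigma_i,\qquad\delta_i(y,\theta)=\int_0^1(1-t)\sigma_i(y,\theta+t)\,dt.$$

In this step, $L_f$ is evaluated at $z=\zeta(y,\theta)$. Choose $\varepsilon_i>0$ so that $\varepsilon_i|L_f\delta_i|\le2^{-i-1}M$ on the compact set $K\cap\operatorname{supp}\delta_i$. The sums $\delta=\sum_i\varepsilon_i\delta_i$ and $\sigma=\sum_i\varepsilon_i\sigma_i$ are smooth and nonnegative, and

$$\partial_\theta\delta(y,\theta)=\int_0^1\sigma(y,t)\,dt-\sigma(y,\theta).$$

Suppose that $\partial_\theta\delta=0$. If $\sigma(y,\theta)>0$, the point lies in $K$, so $|L_f\delta|\le M/2<M$. Otherwise $\sigma(y,\cdot)\equiv0$, so $y\notin\mathcal R'$ and $M>0$. In that case $\delta$ attains its minimum value zero, and $L_f\delta=0$. Therefore

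$$\partial_\theta\delta=0\ \Longrightarrow\ L_fB+L_f\delta<\lambda B.\tag{20}$$

4) *The controller.* Define

$$W=B(y)+\delta(y,\theta)+V\big(z-\zeta(y,\theta)\big).$$

This function is proper on $\{b>0\}\times\mathbb T$ and equals $W_0$ near $\mathcal C_{b,\xi}\times\mathbb T$. If $(L_gW,\partial_\theta W)=0$, then $z=\zeta$. The last term then has zero differential, so $\partial_\theta\delta=0$, and (20) gives $L_fW<\lambda W$.

Thus $h=1/W$ satisfies (8) on $\{b>0\}\times\mathbb T$ with $\alpha(s)=\lambda s$. The constraint in (6) is equivalent to $\dot W\le\lambda W$. Hence $W(t)\le\exp(\lambda t)W(0)$, and properness proves conclusion 1). Conclusion 2) follows from (18).

5) *The converse.* Suppose that $\nu^\top F\le M_0$ for a unit vector $\nu$. Start with $b(y_1)\ge\xi$, $y_2=-s\nu$, and all higher $y_k$ equal to zero. Every solution defined on $[0,1]$ satisfies

$$\nu^\top y_1(1)\le\nu^\top y_1(0)-s+\frac{M_0}{(r-1)!}.$$

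For large $s$, the point $y_1(1)$ lies outside the bounded safety region. ∎

**Remark 2.** For the integrator chain $F(z)=z$, one may take $\zeta=\gamma_{r-1}$ and $\delta=0$, and the controller is static. Condition (17) also holds for $F(z)=(z\cos z,z\sin z)$. In that case a single input confines a planar output, although singular points lie above every boundary position. The controller of Theorem 3 is defined only for $b>0$ and is in general unbounded near the boundary.

## V. An application to a rigid body flying at constant speed

Consider a rigid body with position $y\in\mathbb R^3$ and attitude $R\in SO(3)$. It moves at a fixed speed $v_0>0$ along its first axis, in a wind of magnitude at most $\bar\omega$. Only its roll and pitch rates are controlled:

$$\dot y=v_0Re_1+\bar\omega\,\omega,\qquad\dot R=R[u_1e_1+u_2e_2]_\times.$$

Let $b(y)\ge0$ describe the free space around finitely many bounded smooth obstacles, with zero a regular value and $\{0\le b\le b_0\}$ compact. Then $r=2$, and

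$$\underline Lb=v_0\nabla b^\top Re_1-\bar\omega\|\nabla b\|,\qquad L_gL_fb=\big(0,\,-v_0\nabla b^\top Re_3\big).$$

A state heading directly into an obstacle is singular and has $L_fb<0$. Such states lie above every boundary position, so (5) and the inequality of [5] both fail on the boundary.

Every rotation is a product of rotations about $e_1$, $e_2$ and $e_1$. The orbits are therefore the sets $\{y\}\times SO(3)$, which are the level sets of $\Pi=y$, and

$$\sup_{\mathcal O(y,R)}\underline Lb=(v_0-\bar\omega)\|\nabla b(y)\|.$$

Theorem 2 gives the following conclusions.

1. If $\bar\omega<v_0$, then for every $\xi>0$ there is a safe, locally Lipschitz controller that applies the nominal law whenever $b\ge\xi$, at every attitude.
2. In that case, angular rates of order $1/\xi$ are sufficient and necessary as $\xi\to0$.
3. If $\bar\omega>v_0$ and $\xi$ is small, no controller keeps all of $\mathcal C_{b,\xi}$ safe.

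For the planar vehicle with heading rate as input, the barrier is explicit and static. Let $\vartheta$ be the angle from $\nabla b$ to the heading, and choose $\bar\omega/v_0<\varrho_1<\varrho_2<1$. Near the boundary, take $X=g$ and

$$\varphi=-\frac{\sin\vartheta}{1-\varrho_2\cos\vartheta},\qquad\text{so that}\qquad X\varphi=\frac{\varrho_2-\cos\vartheta}{(1-\varrho_2\cos\vartheta)^2}.$$

Then $X\varphi>0$ for $\cos\vartheta\le\varrho_1$, and $\underline Lb>0$ for $\cos\vartheta\ge\varrho_1$. The proof of Theorem 2 shows that

$$h=\chi\big(4\chi(b/\xi)-\kappa(\varphi)\big),$$

extended by one on $\mathcal C_{b,\xi}$, satisfies (8) on its safe set for all small $\xi$.

## VI. Conclusion

We have extended performance-critical high-order barrier functions to constraints with singular points on the safety boundary. The separation hypothesis of [1] is replaced by reachability and boundedness conditions along the input orbits, at the cost of one auxiliary angle. The reachability conditions are sharp in the two settings of Section IV, where complete solutions are also obtained under the stated assumptions on the nominal law. For general unbounded systems, invariance holds only on the maximal interval of existence, as in [1]. The borderline case $\Delta=0$ and the efficient computation of $\varphi$ remain open.
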